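# THE STABLE CENTRAL LIMIT THEOREM UNDER LOCAL CONDITIONS: THE CASE OF ARBITRARY REGULARLY VARYING NORMINGS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Andersen, Giné and Zinn (1988) proved a stable central limit theorem under local ("bracketing") conditions, assuming a majorizing measure on the index space and a submultiplicativity property of the norming. For every regularly varying norming of exponent $1/p$, $1\le p<2$, we characterize the compact metric spaces on which all processes satisfying their other hypotheses obey the theorem. The criterion uses one measure for each sample size, and whenever it fails there is a Lipschitz counterexample. For $1<p<2$, submultiplicativity on $[1,\infty)$ is necessary for a theorem of their form, and the measures in our criterion cannot be replaced by a single one. All normings of exponent $1/p$ are allowed at once exactly when the metric entropy is $O(\varepsilon^{-q})$ for some $q<p/(p-1)$. Finally, their local condition for the law of the iterated logarithm, with only the necessary moment conditions added, suffices for all sample continuous processes exactly when the index space has finite upper box dimension.

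**1. Introduction.** On the real line, the slowly varying factor in a norming $B(n)=n^{1/p}\ell(n)$ causes no difficulty in the CLT with $p$-stable limit. For processes indexed by a metric space $(T,\rho)$ its role has been less clear. Marcus and Pisier (1984) treated Lipschitz processes with the norming $n^{1/p}$. Andersen, Giné and Zinn (1988), cited below as AGZ, required only a tail bound for the oscillation on each ball. For $1<p<2$ they allowed normings satisfying

$$B(u)H(v)\le KB(uv), \tag{1.1}$$

where $H$ is regularly varying and $T$ carries a majorizing measure for $x/H(x)$. A similar condition occurs in Marcus (1987). AGZ point out that their method does not appear to reach all normings. We show that the obstruction is real, and we find the exact condition on $T$ for each norming. Throughout, necessity refers to the validity of a theorem for all processes on $T$ that satisfy its other hypotheses.

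In §2 we attach to $T$ and $B$ a number $\Gamma_B(T)\in[0,\infty]$. It is a limit of majorizing measure integrals in which both the integrand and the measure depend on the sample size.

§3 gives a chaining inequality for an arbitrary sequence of tail levels, and §4 gives a matching lower bound for Lipschitz processes. They are combined in §5, which contains the main theorem: for $1\le p<2$, the CLT under local conditions holds on a compact space $T$ if and only if $\Gamma_B(T)=0$. Its bounded version holds if and only if $\Gamma_B(T)<\infty$.

In §6 we evaluate this criterion. For $p>1$, condition (1.1) for $u,v\ge1$ is necessary if the AGZ theorem is to hold on every space. We also identify the spaces that allow all normings of exponent $1/p$. For $B(n)\sim n^{1/p}(\ln n)^{-\alpha}$, with $p>1$ and $\alpha>1$, the exact condition involves covering numbers alone and no integral. In one example the CLT fails although the limit is sample continuous and the process is a bounded Lipschitz process times an independent scalar.

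§7 concerns the law of the iterated logarithm. The hypothesis on moments of increments in Theorem 6.2 of AGZ cannot be removed. Without it, the correct condition on $T$ for sample continuous processes is finite upper box dimension. In §8 we show, for $1<p<2$, that no single measure can serve for all sample sizes in the definition of $\Gamma_B(T)$.

The closest earlier lower bounds known to me are the examples in $c_0$ in Proposition 5.10 of AGZ, which concern the norming $n^{1/p}$. Talagrand (1988) proved necessity of majorizing measures for a stable process in its own distance. Bednorz and Martynek (2022) describe suprema of infinitely divisible processes in terms of their Lévy measures, and Arcones (1999) obtains stable limits for manageable classes. These results do not determine what a prescribed distance and norming guarantee.

Two methods are borrowed. The stopped chain in §3 is that of Ossiander (1987), as developed by Andersen, Giné, Ossiander and Zinn (1988) and AGZ. The greedy partition in §4 is from Talagrand (1992). The related reduction of general spaces to trees is due to Talagrand (1987); see also Mendel and Naor (2013).

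Below, $(T,\rho)$ is a compact metric space, $B_\rho(t,r)$ is a closed ball, and $N(r)$ is the least number of such balls of radius $r$ covering $T$. We write
$$\|f\|=\sup_T|f|,\qquad \omega(f,A)=\sup_{s,t\in A}|f(s)-f(t)|,\qquad 1/p+1/p'=1.$$
Processes have bounded paths, independent processes live on different factors of a product space, and $Z^*$ is the measurable cover of $Z$. Constants $c,C$ may depend on $B$ and on the constants in the hypotheses.

Four standard inequalities will be used.

(a) *Bernstein's inequality.* If $U_i$ are independent, $|U_i|\le b$ and $\sum EU_i^2\le s^2$, then $P\{|\sum(U_i-EU_i)|>2s\sqrt x+2bx\}\le2e^{-x}$.

(b) *The binomial bound.* At least $k$ of the independent events $E_i$ occur with probability at most $(e\sum PE_i/k)^k$.

(c) *The contraction principle* (Ledoux and Talagrand (1991, Theorem 4.4)). For independent symmetric vectors $Y_i$, a continuous seminorm $|\cdot|$ and scalars $\alpha_i\in[-1,1]$, we have $P\{|\sum\alpha_iY_i|>y\}\le2P\{|\sum Y_i|>y\}$.

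(d) *The Efron–Stein inequality.* If changing the $i$th of several independent variables changes a function of them by at most $c_i$, then that function has variance at most $\sum c_i^2$.

**2. Normings and majorizing measures.** A *norming of index* $p\in[1,2)$ is a continuous, strictly increasing function $B:[1,\infty)\to(0,\infty)$ that varies regularly with exponent $1/p$. Every regularly varying function with this exponent is asymptotic to such a $B$. Potter's bounds (Bingham, Goldie and Teugels (1987, Theorem 1.5.6)) give, for each $\theta>0$,

$$C_\theta^{-1}v^{1/p-\theta}\le B(uv)/B(u)\le C_\theta v^{1/p+\theta},\qquad u,v\ge1. \tag{2.1}$$

For a nondecreasing function $\varphi\ge0$, with $\varphi(\infty)=\sup\varphi$, and a Borel probability measure $\mu$ on $T$, put

$$I_\varphi(\mu,\delta)=\sup_{t\in T}\int_0^\delta\varphi\Big(\ln\frac1{\mu(B_\rho(t,r))}\Big)\,dr.$$

We call $\mu$ a *$\varphi$-majorizing measure* if $I_\varphi(\mu,\delta)\to0$ as $\delta\to0$.

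2.1. DEFINITION. Let $h_{nl}=B(n/l)/B(n)$ for $1\le l\le n$, and $h_{nl}=0$ for $l>n$. Let $\varphi_n(x)=\sum_{1\le l\le x}h_{nl}$ for integers $x\ge0$, and interpolate linearly. Set

$$\gamma_n(\delta)=\inf_\mu I_{\varphi_n}(\mu,\delta),\qquad \Gamma_B(T)=\lim_{\delta\to0}\limsup_{n\to\infty}\gamma_n(\delta).$$

The function $\varphi_n$ is nondecreasing, concave and subadditive, and $\varphi_n(x)\le x\wedge n$. Since $1/p>1/2$, (2.1) gives

$$\sum_{l\ge k}h_{nl}^2\le Ckh_{nk}^2,\qquad k\ge1. \tag{2.2}$$

For real $1\le x\le n$ we also have

$$\frac{xB(n/x)}{2B(n)}\le\varphi_n(x),\qquad\text{and, if }p>1,\quad \varphi_n(x)\le C\,\frac{xB(n/x)}{B(n)}. \tag{2.3}$$

The first inequality follows from monotonicity of $h_{nl}$ in $l$. The second follows from (2.1) with $1/p+\theta<1$.

2.2. LEMMA. *For $0<\varepsilon\le\delta$,*

$$\varepsilon\,\varphi_n(\ln N(2\varepsilon))\le\gamma_n(\delta)\le2\delta+2\int_0^\delta\varphi_n(\ln N(r))\,dr. \tag{2.4}$$

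PROOF. There are $N(2\varepsilon)$ disjoint balls of radius $\varepsilon$, and any $\mu$ gives one of them mass at most $1/N(2\varepsilon)$. This proves the first inequality. For the second, spread mass $2^{-j}$ uniformly on a minimal $\delta2^{-j}$-net, for each $j\ge1$. The resulting integral is at most $\sum_j\delta2^{-j}[j+\varphi_n(\ln N(\delta2^{-j}))]$. $\square$

Let $X$ be a process on $T$, let $F=\|X\|^*$, and let $X_i$ be independent copies of $X$. Put

$$S_n=\frac1{B(n)}\sum_{i=1}^n\big(X_i-EXI_{[F\le B(n)]}\big).$$

2.3. DEFINITION. We consider the following conditions on $X$.

**(L)** There is $c_0\ge1$ such that, for all $u\ge1$, $t\in T$ and $r>0$,
$$uP\{F>B(u)\}\le c_0,\qquad uP^*\{\omega(X,B_\rho(t,r))>rB(u)\}\le c_0.$$

**(J)** For every $\theta>0$ there is a finite partition $\mathcal C$ of $T$ such that
$$\limsup_n\, nP^*\Big\{\max_{A\in\mathcal C}\omega(X,A)>\theta B(n)\Big\}\le\theta.$$

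**(F)** The finite dimensional distributions of $S_n$ converge.

By (2.1), the second part of (L) is equivalent to the local condition (5.6) of AGZ. The first part, and (J), follow from the tightness hypothesis (ii) of their Theorem 5.2. Indeed, any compact subset of $l^\infty(T)$ lies in an open set of the form $\{f:\max_{A\in\mathcal C}\omega(f,A)<\theta\}$.

**3. An exponential bound under local conditions.** Let $h_1\ge\dots\ge h_n>0$ and $h_l=0$ for $l>n$. For positive integers $x$ write
$$\Phi(x)=\sum_{l\le x}h_l,\qquad V(x)^2=\sum_{l\ge x}h_l^2.$$
Let $Z_1,\dots,Z_n$ be independent processes with $\|Z_i\|\le\eta$, and assume

$$\sum_{i=1}^nP^*\{\omega(Z_i,A)>rh_l\}\le l\qquad\text{whenever }r>0,\ \operatorname{diam}A\le r,\ l\ge1. \tag{3.1}$$

This is automatic for $l\ge n$. Put $S=\sum_i(Z_i-EZ_i)$.

Let $r_j\downarrow0$. Let $\mathcal A_j$, $j\ge0$, be successively finer finite partitions of $T$ into sets of diameter at most $r_j$. Choose a point in each cell. Denote by $A_j(t)$ the cell containing $t$ and by $\pi_jt$ its chosen point. Finally, let $x_0\le x_1\le\cdots$ be positive integer valued functions on $T$, with $x_j$ constant on the cells of $\mathcal A_j$.

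3.1. THEOREM. *Suppose $\sum_iE(Z_i(s)-Z_i(t))^2\le v^2$ whenever $\rho(s,t)\le r_0$. Outside an event of probability at most $4\sum_{j\ge0}\sum_{A\in\mathcal A_j}e^{-x_j(A)}$, we have for all $t$, with $x_j=x_j(t)$,*

$$|S(t)-S(\pi_0t)|\le C\Big(\eta x_0+\sum_{j\ge1}\Big[r_{j-1}\Phi(x_j)+\sqrt{x_j}\,\min\{v,\,r_{j-1}V(x_j)\}\Big]\Big). \tag{3.2}$$

*The constant $C$ is universal.*

PROOF. Let $w_{ij}=\omega(Z_i,A_j(t))^*$, with versions that are nonincreasing in $j$ and bounded by $2\eta$. For a fixed cell, (3.1) and the binomial bound show that $\#\{i:w_{ij}>r_jh_l\}\ge8l$ has probability at most $e^{-l}$. Hence, outside an event of probability at most $2\sum_j\sum_Ae^{-x_j(A)}$,

$$\#\{i:w_{ij}>r_jh_l\}\le8l\qquad\text{for all }t,\ j\text{ and }l\ge x_j(t). \tag{3.3}$$

Define $\tau_i=\inf\{j\ge0:w_{ij}>r_jh_{x_{j+1}}\}$ and

$$U_{ij}=(Z_i(\pi_jt)-Z_i(\pi_{j-1}t))I_{[\tau_i\ge j]},\qquad W_{ij}=(Z_i(t)-Z_i(\pi_jt))I_{[\tau_i=j]}.$$

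Then
$$Z_i(t)-Z_i(\pi_0t)=\sum_{j\ge1}U_{ij}+\sum_{j\ge0}W_{ij}.$$
The remainder after level $J$ is at most $r_Jh_1$, so we may take expectations term by term. Put $b_0=2\eta$ and $b_j=r_{j-1}h_{x_j}$ for $j\ge1$. Then $|U_{ij}|\le b_j$, and $w_{ij}\le b_j$ on $\{\tau_i\ge j\}$. Also $x_jb_j\le r_{j-1}\Phi(x_j)$ for $j\ge1$.

To estimate the stopped terms, write $w=w_{ij}$, $x=x_j$ and $y=x_{j+1}$. We have

$$|W_{ij}|\le wI_{[r_jh_y<w\le b_j]}\le b_jI_{[w>r_jh_x]}+r_jh_yI_{[w>r_jh_y]}+r_j\sum_{l=x+1}^y(h_{l-1}-h_l)I_{[w>r_jh_l]}.$$

By (3.3) and summation by parts,
$$\sum_i|W_{ij}|\le8x_jb_j+16r_j\Phi(x_{j+1}).$$
By (3.1), the same bound holds for $\sum_iE|W_{ij}|$. The sum of these bounds over $j$ is dominated by the right side of (3.2).

For the other terms, with $x=x_j$,

$$U_{ij}^2\le r_{j-1}^2\sum_{l\ge x}(h_l^2-h_{l+1}^2)I_{[w_{i,j-1}>r_{j-1}h_{l+1}]}.$$

So (3.1) gives $\sum_iEU_{ij}^2\le xb_j^2+r_{j-1}^2V(x)^2$. This sum is also at most $v^2$. By Bernstein's inequality, except with probability $2e^{-x}$,

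$$\Big|\sum_i(U_{ij}-EU_{ij})\Big|\le4xb_j+2\sqrt x\,\min\{v,r_{j-1}V(x)\}.$$

Since $U_{ij}$ depends on $t$ only through $A_j(t)$, a union bound over the cells completes the proof. $\square$

3.2. COROLLARY. *Suppose (3.1) holds with $h_l=\sigma h_{nl}$. Let $\delta>0$, $u\ge1$, and let $\mathcal A_0$ be a partition into at most $N(2\delta)$ sets of diameter at most $4\delta$. Outside an event of probability at most $8e^{-u}$,*

$$\sup_t|S(t)-S(\pi_0t)|\le C\big[\gamma_n(\delta)+\delta u+\eta(u+\ln N(2\delta))\big],$$

*where $C$ depends only on $B$ and $\sigma$.*

PROOF. Choose $\mu$ of full support with $I_{\varphi_n}(\mu,\delta)\le\gamma_n(\delta)+\delta$. This is possible because averaging with a measure of full support costs at most $\delta\ln2$.

Fix $j\ge1$ and let $\varepsilon_j=\delta2^{-j}$. Cover $T$ successively by balls $B_\rho(t_k,2\varepsilon_j)$, choosing $t_k$ among the uncovered points so that $\mu(B_\rho(t_k,\varepsilon_j))$ is at least half its supremum over those points. The newly covered sets form a finite partition. On its $k$th cell set $q_j=\mu(B_\rho(t_k,\varepsilon_j))$. These numbers sum to at most 1, because the smaller balls are disjoint. Moreover $q_j(t)\ge\frac12\mu(B_\rho(t,\varepsilon_j))$ for all $t$.

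Let $\mathcal A_j$ be the common refinement of this partition and $\mathcal A_{j-1}$. Put

$$r_j=4\delta2^{-j},\qquad x_0=\lceil u+\ln N(2\delta)\rceil,\qquad x_j=x_{j-1}+1+\lceil\ln(1/q_j)\rceil.$$

Then $\sum_{A\in\mathcal A_j}e^{-x_j(A)}\le e^{-u-j}$. Subadditivity gives

$$\sum_{j\ge1}r_{j-1}\varphi_n(x_j(t))\le8\delta\varphi_n(x_0)+16\sum_{j\ge1}\varepsilon_j\Big[4+\varphi_n\Big(\ln\frac1{\mu(B_\rho(t,\varepsilon_j))}\Big)\Big].$$

By (2.4) and the choice of $\mu$, this is at most $C(\gamma_n(\delta)+\delta u)$. Finally, (2.2) implies $\sqrt x\,V(x)\le C\Phi(x)=C\sigma\varphi_n(x)$. Apply Theorem 3.1. $\square$

**4. A lower bound for Lipschitz processes.** Let $\mathcal Y(\delta)$ be the class of symmetric $C(T)$-valued random variables whose values are 1-Lipschitz functions bounded by $\delta$. With $Y_l$ denoting independent copies of $Y$, define for nonempty $A\subset T$

$$\Lambda_n(A,\delta)=\sup_{Y\in\mathcal Y(\delta)}E\sup_{t\in A}\sum_{l=1}^nh_{nl}Y_l(t).$$

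We use an odd version of McShane's (1934) extension. If $f$ is 1-Lipschitz on $D\subset T$ for a metric $d$, then

$$\tilde f(t)=\tfrac12\inf_{s\in D}[f(s)+d(s,t)]+\tfrac12\sup_{s\in D}[f(s)-d(s,t)] \tag{4.1}$$

is a 1-Lipschitz extension. The map $f\mapsto\tilde f$ is odd and continuous in the sup norm, so it preserves symmetry and measurability.

4.1. PROPOSITION. *For all $n$ and $\delta$, $\gamma_n(\delta)\le C(\Lambda_n(T,\delta)+\delta)$, with $C$ universal.*

PROOF. We work with $d=\rho\wedge\delta$, which has the same balls of radius less than $\delta$. Let $G(A)$ be the supremum of $E\sup_A\sum_lh_{nl}Y_l$ over bounded symmetric random functions $Y$ that are 1-Lipschitz for $d$. Subtracting the value of $Y$ at a fixed point does not change this expectation. Hence $G$ is monotone and $0\le G(A)\le\Lambda_n(T,\delta)$.

We claim that if $t_1,\dots,t_m$ have mutual $d$-distances greater than $r$, and $\emptyset\ne E_k\subset B_d(t_k,r/8)$, then

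$$G\Big(\bigcup_kE_k\Big)\ge\min_kG(E_k)+\frac r{32}\varphi_n(\ln m). \tag{4.2}$$

We may assume $m\ge2$. Take independent $Y^k$, nearly optimal for $E_k$, with $Y^k(t_k)=0$. Take further independent signs $\sigma_k$, and put $Y=Y^k+r\sigma_k/4$ on $E_k$. Values of $Y$ on different sets differ by at most $3r/4$, and these sets are at distance at least $3r/4$. Thus $Y$ is 1-Lipschitz, and we extend it by (4.1). Jensen's inequality, conditionally on the signs, gives

$$G\Big(\bigcup_kE_k\Big)\ge\min_kG(E_k)+\frac r4E\max_{k\le m}\sum_lh_{nl}\sigma_{lk}.$$

Let $b=\lfloor\log_2m\rfloor$ and $\zeta_k=\sum_{l\le b}h_{nl}\sigma_{lk}$. By Jensen's inequality again, the last expectation is at least $E\max_k\zeta_k=E(\max_k\zeta_k-\zeta_1)$. The events $\{\zeta_1\le0\}$ and $\{\max_{k\ge2}\zeta_k=\varphi_n(b)\}$ are independent. Each has probability at least $1/2$, the second because $(1-1/m)^{m-1}\le1/2$. So the expectation is at least $\varphi_n(b)/4\ge\varphi_n(\ln m)/8$, which proves (4.2).

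Now let $r_j=\delta8^{-j}$ and $\mathcal A_0=\{T\}$. To split $A\in\mathcal A_{j-1}$, start with $D_1=A$. While $D_k\neq\emptyset$, put
$$v_k=\sup_{t\in D_k}G(D_k\cap B_d(t,r_{j+1})),$$
and choose $t_k\in D_k$ attaining this supremum to within $r_j$. The $k$th cell is $D_k\cap B_d(t_k,r_j)$, with center $t_k$, and $D_{k+1}$ is what remains. The procedure stops by compactness. These cells form $\mathcal A_j$.

Let $k_j(t)$ be the number of $A_j(t)$ within $A_{j-1}(t)$. The $v_k$ are nonincreasing, and $G(A_{j+1}(t))\le v_{k_j(t)}$. Applying (4.2) to the sets $D_k\cap B_d(t_k,r_{j+1})$, $k\le k_j(t)$, yields

$$G(A_{j-1}(t))\ge G(A_{j+1}(t))-r_j+\frac{r_j}{32}\varphi_n(\ln k_j(t)).$$

Consequently $\sum_{j\ge1}r_j\varphi_n(\ln k_j(t))\le32(2G(T)+\delta)$ for every $t$.

Place mass $\prod_{i\le j}(2k_i)^{-2}$ at the center of each cell of $\mathcal A_j$, $j\ge1$. The total mass is at most $\sum_{j\geq1}(\pi^2/24)^j<1$, so we can complete it to a probability measure $\mu$. By subadditivity,

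$$I_{\varphi_n}(\mu,\delta)\le\sup_t\sum_{j\ge1}r_{j-1}\sum_{i\le j}2\big[1+\varphi_n(\ln k_i(t))\big]\le C(G(T)+\delta).\qquad\square$$

The random functions just obtained depend on $n$ and $\delta$. An i.i.d. counterexample requires a single one.

4.2. PROPOSITION. *Suppose $\Gamma_B(T)>0$. There are $t_0\in T$, $\delta_j\to0$, $n_j\to\infty$ and a symmetric random 1-Lipschitz function $Y$ with $Y(t_0)=0$ such that*

$$P\Big\{\sup_{t\in B_\rho(t_0,\delta_j)}\sum_lh_{n_jl}Y_l(t)>\lambda\Big\}\to1\qquad\text{for all }\lambda<c\,\Gamma_B(T).$$

PROOF. Put $\Lambda(A)=\lim_{\delta\to0}\limsup_n\Lambda_n(A,\delta)$. By Proposition 4.1, $\Lambda(T)\ge c\,\Gamma_B(T)$. If $|Y|\le\delta$ on $A$, the Efron–Stein inequality and (2.2) give

$$\operatorname{Var}\Big(\sup_A\sum_lh_{nl}Y_l\Big)\le C\delta^2. \tag{4.3}$$

Therefore $\Lambda_n(A\cup A',\delta)\le\max\{\Lambda_n(A,\delta),\Lambda_n(A',\delta)\}+C\delta$, and so
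$$\Lambda(A\cup A')=\max\{\Lambda(A),\Lambda(A')\}.$$
By compactness there is $t_0$ with $\Lambda(B_\rho(t_0,r))=\Lambda(T)$ for every $r>0$.

Let positive numbers $\lambda_j$ increase strictly to $\Lambda(T)$, and let $\delta_1=1$. Given $\delta_j$, choose $n_j\geq j$ and a symmetric random 1-Lipschitz function $Y^j$, vanishing at $t_0$, such that
$$E\sup_{B_\rho(t_0,\delta_j)}\sum_lh_{n_jl}Y^j_l>\lambda_j.$$
On $B_\rho(t_0,r)$ this sum is at most $rn_j$. So we can choose $\delta_{j+1}<\delta_j/2$ small enough that the inequality persists with the ball replaced by $\{t_0\}\cup E_j$, where
$$E_j=\{t:2\delta_{j+1}<\rho(t,t_0)\le\delta_j\}.$$

Take the $Y^j$ independent. Set $Y=Y^j/3$ on $E_j$ and $Y(t_0)=0$. If $s\in E_j$ and $t\in E_k$ with $k>j$, then $\rho(t,t_0)\le\rho(s,t_0)/2$, so
$$|Y(s)-Y(t)|\le\tfrac13[\rho(s,t_0)+\rho(t,t_0)]\le\rho(s,t).$$
Thus $Y$ is 1-Lipschitz, and we extend it by (4.1). The supremum in the statement has mean at least $\lambda_j/3$. By (4.3) its variance is at most $C\delta_j^2$, and Chebyshev's inequality finishes the proof. $\square$

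**5. The CLT with stable limits.** We can now prove the main result.

5.1. THEOREM. *Let $(T,\rho)$ be a compact metric space and $B$ a norming of index $p\in[1,2)$.*

(a) *If $\Gamma_B(T)<\infty$, then $\{\|S_n\|\}$ is stochastically bounded for every $X$ satisfying* (L).

(b) *If $\Gamma_B(T)=0$ and $X$ satisfies* (L), (J) *and* (F), *then $S_n$ converges in law in $l^\infty(T)$ to a Radon $p$-stable measure, possibly degenerate.*

(c) *Suppose $\Gamma_B(T)>0$, and let $U$ be uniform on $(0,1)$. There is a bounded symmetric random 1-Lipschitz function $Y$, independent of $U$, such that $X=B(1/U)Y$ satisfies* (L), (J) *and* (F), *but $\{S_n\}$ is not tight. If $\Gamma_B(T)=\infty$, then $Y$ can be chosen so that $\{\|S_n\|\}$ is not stochastically bounded.*

*For $p>1$ the same statements hold with $S_n$ centered at expectations.*

PROOF. Assume (L). By (2.1), for each $\theta>0$,

$$nP\{F>yB(n)\}\le C_\theta\max(y^{-p-\theta},y^{-p+\theta}),\qquad y>0,\ n\ge1. \tag{5.1}$$

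Choose $\sigma$ with $B(c_0u)\le\sigma B(u)$ for all $u\ge1$. Condition (L), with $u=c_0n/l$, shows that the processes
$$Z_i=X_iI_{[F_i\le\eta B(n)]}/B(n)$$
satisfy (3.1) with $h_l=\sigma h_{nl}$. Let $S_n^\eta$ be their centered sum. Since $p<2$, (5.1) gives $\sup_{n,t}ES_n^\eta(t)^2\le\psi(\eta)$, where $\psi$ is finite and $\psi(0+)=0$. Corollary 3.2, with Chebyshev's inequality at the points $\pi_0t$, now gives

$$P^*\Big\{\|S_n^\eta\|>\lambda+C\big[\gamma_n(\delta)+\delta u+\eta(u+\ln N(2\delta))\big]\Big\}\le8e^{-u}+\frac{N(2\delta)\psi(\eta)}{\lambda^2}. \tag{5.2}$$

(a) Fix $\delta$ with $\sup_n\gamma_n(\delta)<\infty$. By (5.2), $\{\|S_n^\eta\|\}$ is stochastically bounded for each $\eta$. For $\eta\ge1$ we have $\|S_n-S_n^\eta\|\le c_0\eta$ unless some $F_i$ exceeds $\eta B(n)$. By (5.1), that event has probability at most $C\eta^{-1/2}$. This proves (a).

(b) Choosing first $u$, then $\delta$, and then $\eta$ in (5.2), we obtain

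$$\lim_{\eta\to0}\limsup_nP^*\{\|S_n^\eta\|>\varepsilon\}=0,\qquad\varepsilon>0. \tag{5.3}$$

Fix $\eta<1$ and let $M=\sup_nnP\{F>\eta B(n)\}$. We have

$$S_n-S_n^\eta=\frac1{B(n)}\sum_iX_iI_{[F_i>\eta B(n)]}-\frac n{B(n)}EXI_{[\eta B(n)<F\le B(n)]}.$$

Take $\mathcal C$ from (J) and let $n$ be large. Outside an event of probability $2\theta+M\sqrt\theta$, the random sum has at most $\theta^{-1/2}$ nonzero terms, and each normalized term oscillates by at most $\theta$ on every cell. The deterministic term oscillates by at most $(M+4)\theta$ on every cell. Together with (5.3), this shows that for every $\varepsilon>0$ some finite partition satisfies
$$\limsup_nP^*\Big\{\max_{A\in\mathcal C}\omega(S_n,A)>\varepsilon\Big\}<\varepsilon.$$
This property and (F) imply convergence to a Radon law (van der Vaart and Wellner (1996, Theorems 1.5.4 and 1.5.6)). The limit is stable because its marginals are.

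If $p>1$, the two centerings differ by $d_n=nEXI_{[F>B(n)]}/B(n)$, which is bounded by (5.1). For $a\ge1$ and large $n$, the oscillation of $d_n$ on a cell of $\mathcal C$ is at most
$$(c_0+4a)\theta+2nEFI_{[F>aB(n)]}/B(n).$$
The last term tends to zero as $a\to\infty$, uniformly in $n$. So both arguments apply to sums centered at expectations.

(c) Take $Y$ from Proposition 4.2 and put $\xi=B(1/U)$, so that $P\{\xi>B(u)\}=1/u$. The centering vanishes by symmetry, and (L) follows from (2.1). For every bounded real variable $Z$ independent of $\xi$, dominated convergence gives

$$nP\{\xi|Z|>yB(n)\}\to y^{-p}E|Z|^p. \tag{5.4}$$

With $Z=1$ this gives (J), for partitions of small mesh. It also gives the tightness hypothesis of AGZ, since $Y$ takes values in a compact subset of $C(T)$. With $Z$ a linear combination of values of $Y$, (5.4) and the stable CLT on the line give (F).

Let $U_{(1)}\le\dots\le U_{(n)}$ be the ordered uniform sample. Chernoff's bound gives $P\{U_{(l)}>8l/n\}\le e^{-3l}$. Hence, for some $c_1>0$, with probability at least $1/2$,
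$$B(1/U_{(l)})\ge B\big(1\vee\tfrac n{8l}\big)\ge c_1B(n/l)\qquad\text{for all }l\le n.$$
Write $|f|_j=\sup_{B_\rho(t_0,\delta_j)}|f|$. Conditioning on the uniform sample and applying the contraction principle, we get

$$P\{|S_{n_j}|_j>c_1\lambda\}\ge\tfrac14P\Big\{\Big|\sum_lh_{n_jl}Y_l\Big|_j>\lambda\Big\}\to\tfrac14,\qquad0<\lambda<c\,\Gamma_B(T).$$

Since $S_n(t_0)=0$ and $\delta_j\to0$, this rules out tightness in $C(T)$, and hence in $l^\infty(T)$. If $\Gamma_B(T)=\infty$, then $\lambda$ is arbitrary and stochastic boundedness fails as well. $\square$

5.2. REMARK. Parts (a) and (b) use only that $\rho$ is a totally bounded pseudometric. They therefore apply to empirical processes indexed by a class $\mathcal F$, as in AGZ.

**6. The role of the slowly varying factor.** By Theorem 5.1, the remaining questions about normings are questions about $\Gamma_B(T)$. We begin with (1.1).

6.1. THEOREM. *Let $B$ be a norming of index $p$. Let $\varphi:[0,\infty)\to[0,\infty)$ be nondecreasing and unbounded, with $\varphi(x)/x$ nonincreasing for $x\ge1$. Then $\Gamma_B(T)=0$ for every compact $T$ carrying a $\varphi$-majorizing measure if and only if*

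$$\sup_n\sup_{x\ge1}\varphi_n(x)/\varphi(x)<\infty. \tag{6.1}$$

*If (6.1) fails, some countable such $T$ has $\Gamma_B(T)=\infty$. When $p>1$ and $\varphi(x)=x/H(x)$, (6.1) is equivalent to (1.1) for $u,v\ge1$.*

PROOF. If (6.1) holds, then $\varphi_n\le1+K\varphi$, so $\gamma_n(\delta)\le\delta+KI_\varphi(\mu,\delta)$.

Otherwise choose $n_j$ and $x_j\ge1$ with $\varphi_{n_j}(x_j)\ge4^j\varphi(x_j)$. Both sequences tend to infinity, and we may assume that $x_j$ increases and $x_j\ge j+2$. Let $T$ consist of a point $0$ and disjoint sets $E_j$ with $\lceil e^{x_j}\rceil$ points. Put $\varepsilon_j=2^{-j}/\varphi(x_j)$. Let $a=\varepsilon_j$ on $E_j$ and $a(0)=0$, and define $\rho(s,t)=a(s)\vee a(t)$ for $s\ne t$.

Let $\mu$ give mass $1/2$ to $0$ and spread mass $2^{-j-1}$ uniformly on $E_j$. Each point of $E_j$ has mass at least $e^{-2x_j}$. Therefore
$$I_\varphi(\mu,\delta)\le\delta\varphi(1)+2\sup_j(\delta\wedge\varepsilon_j)\varphi(x_j)\to0.$$
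On the other hand, (2.4) with $\varepsilon=\varepsilon_j/3$ gives $\gamma_{n_j}(\delta)\ge2^j/3$ for large $j$.

Finally, let $p>1$. By (2.3), condition (1.1) gives the bound in (6.1) for $x\le n$, and monotonicity gives it for $x>n$. Conversely, apply (6.1) and (2.3) with $x=v$ and $n=\lceil uv\rceil$. $\square$

Let $\varphi_\infty$ be the linear interpolation of $\sum_{l\le x}l^{-1/p}$. For $x\ge1$ it is comparable to $x^{1/p'}$ if $p>1$, and to $\ln(1+x)$ if $p=1$. The next result shows that, for $B(u)=u^{1/p}$, the majorizing measure conditions in Theorems 5.2 and 5.4 of AGZ are necessary on every compact space.

6.2. PROPOSITION. *If $\Gamma_B(T)=0$, then $T$ carries a $\varphi_\infty$-majorizing measure. The converse holds if $B(u)/u^{1/p}$ is nondecreasing.*

PROOF. Choose $\delta_k$ and measures $\mu_{kn}$ with $I_{\varphi_n}(\mu_{kn},\delta_k)\le1/k$ for large $n$. Let $\mu_k$ be a weak limit point of $(\mu_{kn})_n$. Balls are closed and $\varphi_n\to\varphi_\infty$ pointwise. So the portmanteau theorem and Fatou's lemma give $I_{\varphi_\infty}(\mu_k,\delta_k)\le1/k$. Then $\mu=\sum2^{-k}\mu_k$ satisfies $I_{\varphi_\infty}(\mu,\delta)\le1/k+k\delta$ for $\delta\le\delta_k$. For the converse, the hypothesis on $B$ gives $\varphi_n\le\varphi_\infty$. $\square$

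If all slowly varying factors are to be allowed, only the entropy exponent matters.

6.3. THEOREM. *Let $1\le p<2$. If $\ln N(\varepsilon)=O(\varepsilon^{-q})$ for some $q<p'$, then $\Gamma_B(T)=0$ for every norming of index $p$. Otherwise $\Gamma_B(T)=\infty$ for some norming of index $p$.*

PROOF. By (2.1), $\varphi_n(x)\le1+C_\theta x^{1/p'+\theta}$. For the first assertion, choose $\theta$ with $q(1/p'+\theta)<1$ and apply (2.4).

In the other case there are $\varepsilon_j\to0$ and $0\le\theta_j\to0$ such that
$$x_j:=\lfloor\ln N(2\varepsilon_j)\rfloor\to\infty,\qquad\varepsilon_j\ge x_j^{-1/p'-\theta_j}.$$
Pass to a subsequence with $x_{j+1}>x_j^2$ and $s_j:=\theta_j+(\ln x_j)^{-1/2}<1/2$. Let $s(y)=s_j$ on $[x_j,x_j^2]$ and $s(y)=0$ elsewhere. Then
$$B(u)=u^{1/p}\exp\Big(-\int_1^us(y)\frac{dy}y\Big)$$
is a norming of index $p$. With $n_j=x_j^2$, (2.3) and (2.4) give, for large $j$,
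$$\gamma_{n_j}(\delta)\ge\tfrac12\varepsilon_jx_j^{1/p'+s_j}\ge\tfrac12\exp\sqrt{\ln x_j}\to\infty.\qquad\square$$

For logarithmic factors, put
$$e(x)=\inf\{\varepsilon>0:\ln N(\varepsilon)\le x\},\qquad Q_\beta(T)=\limsup_{x\to\infty}x^{1/p'}(\ln x)^\beta e(x).$$

6.4. THEOREM. *Let $1<p<2$, $\alpha\ge0$ and $B(u)\sim u^{1/p}(\ln u)^{-\alpha}$. If $\beta\ge\alpha$ and $\beta>1$, then*
$$cQ_\alpha(T)\le\Gamma_B(T)\le CQ_\beta(T).$$
*In particular, for $\alpha>1$, $\Gamma_B(T)=0$ if and only if $ne(n)/B(n)\to0$.*

PROOF. If $0<e(n)\le\delta$, then (2.4) with $\varepsilon=e(n)/3$ gives $\gamma_n(\delta)\ge c\,ne(n)/B(n)$. This proves the lower bound.

Let $m=\lceil\log_2n\rceil$. By (2.3),
$$\varphi_n(2^k)\le C2^{k/p'}\Big(\frac m{m-k+1}\Big)^\alpha,\qquad1\le k\le m,$$
and $\varphi_n$ is constant beyond $2^m$. Fix a finite $Q>Q_\beta(T)$, and choose $k_0$ so that $e(2^{k-1})\le CQ2^{-k/p'}k^{-\beta}$ for $k>k_0$. Then

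$$\int_0^\delta\varphi_n(\ln N(r))\,dr\le\delta2^{k_0}+\sum_{k_0<k\le m}\varphi_n(2^k)e(2^{k-1})\le\delta2^{k_0}+CQ\sum_{k=1}^m\Big(\frac1k+\frac1{m-k+1}\Big)^\beta.$$

The last sum is bounded because $\beta>1$. Apply (2.4). $\square$

6.5. EXAMPLE. Keep $B$ as in Theorem 6.4, and let $b\ge0$. On $T=\{0,1\}^{\mathbf N}$ put
$$\rho(s,t)=i^{-1/p'}(\ln(i+1))^{-b},$$
where $i$ is the first coordinate at which $s$ and $t$ differ. Then $e(x)$ is comparable to $x^{-1/p'}(\ln x)^{-b}$. For any $\mu$, choosing the lighter branch at each step gives a point whose cylinder of length $i$ has mass at most $2^{-i}$ for all $i$. So a $\varphi$-majorizing measure exists exactly when $\int_0^1\varphi(\ln N(r))\,dr<\infty$.

Proposition 6.2 and Theorem 6.4 now show that the CLT under local conditions holds on $T$ if and only if

$$b>\max(1,\alpha).$$

In contrast, (1.1) forces $H\le CB$, so Theorem 5.2 of AGZ requires $b>1+\alpha$.

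Suppose $1<b\le\alpha$, and take $Y$ from Theorem 5.1(c). The process $U^{-1/p}Y$ satisfies the CLT in $C(T)$ with norming $n^{1/p}$. By (5.4), the normalized sums of $B(1/U)Y$ have the same finite dimensional limits. Their limit process is therefore sample continuous, but they are not tight.

**7. A law of the iterated logarithm.** Let $Lx=1\vee\ln x$, $L_2=L\circ L$ and $a_n=(nL_2n)^{1/2}$. A centered $C(T)$-valued variable $X$ satisfies the bounded (compact) LIL if $\{\sum_{i\le n}X_i/a_n\}$ is a.s. bounded (relatively compact).

The theorem of Ledoux and Talagrand (1988) states that this holds if and only if

$$E\frac{\|X\|^2}{L_2\|X\|}<\infty,\qquad\{X(t)^2:t\in T\}\text{ is bounded in }L_1\text{ (uniformly integrable)}, \tag{7.1}$$

and $\sum_{i\le n}\sigma_iX_i/a_n$ is bounded (tends to zero) in probability. Here the $\sigma_i$ are independent signs, independent of the $X_i$. Their condition on the dual unit ball reduces to point evaluations by Jensen's inequality.

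Theorem 6.2 of AGZ uses the local condition

$$P\{\omega(X,B_\rho(t,r))>ru\}\le c_0\,u^{-2}L_2u,\qquad t\in T,\ r,u>0. \tag{7.2}$$

It also assumes that $\rho$ is the distance of a sample bounded (continuous) Gaussian process. Its hypothesis (ii) is a uniform bound for $E(D^2/L_2D)$, where $D=|X(s)-X(t)|/\rho(s,t)$. Without (ii), the condition on $T$ changes completely.

7.1. THEOREM. *Let $(T,\rho)$ be a compact metric space.*

(a) *Suppose $N(\varepsilon)\le\varepsilon^{-d}$ for some $d<\infty$ and all small $\varepsilon$. Then every centered $C(T)$-valued $X$ satisfying (7.1) and (7.2) obeys the bounded (compact) LIL.*

(b) *If there is no such $d$, then there are a symmetric $C(T)$-valued $X$ and a real variable $M$ with*
$$E\|X\|^2<\infty,\qquad|X(s)-X(t)|\le M\rho(s,t),\qquad\lim_{u\to\infty}u^2P\{M>u\}=0,$$
*such that $\limsup_n\|\sum_{i\le n}X_i\|/a_n=\infty$ a.s.*

PROOF. (a) Fix a small $\delta<1/2$ and put $Z_i=\sigma_iX_iI_{[\|X_i\|\le\delta a_n]}/a_n$. By (7.1), $nP\{\|X\|>\delta a_n\}\to0$. By (7.2), condition (3.1) holds for large $n$ with $h_l=(c_0/l)^{1/2}$, $l\le n$. Thus $\Phi(x)\le C\sqrt x$ and $V(x)\le C\sqrt{Ln}$. In Theorem 3.1, with $r_0=\delta$, we may take

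$$v=\frac{s(\delta)}{\sqrt{L_2n}},\qquad s(\delta)^2=\sup_{\rho(t,t')\le\delta}E(X(t)-X(t'))^2.$$

Let $r_j=\delta^{2^j}$. There is a partition into at most $r_j^{-2d}$ sets of diameter at most $r_j$. Common refinements give partitions $\mathcal A_j$ with at most $r_j^{-4d}$ cells. Take $x_j=\lceil(4d+1)\ln(1/r_j)\rceil$. The exceptional probability in Theorem 3.1 is then at most $8\delta$, and

$$\sum_{j>J}r_{j-1}\sqrt{x_j}\le C\sqrt{r_J},\qquad J\ge0. \tag{7.3}$$

Let $J$ be the first index with $r_J\le(Ln)^{-2}$. For large $n$ we have $r_J>(Ln)^{-4}$, so $\sum_{j\le J}\sqrt{x_j}\le C\sqrt{L_2n}$. In the minimum in (3.2), use $v$ for $j\le J$ and the other term for $j>J$. By (7.3), the right side of (3.2) is at most
$$C\big[\sqrt\delta+s(\delta)+(Ln)^{-1/2}\big].$$
The finitely many variables $S(\pi_0t)$ have variances $O(1/L_2n)$. Hence

$$\limsup_nP\Big\{\Big\|\sum_{i\le n}\sigma_iX_i\Big\|>C(\sqrt\delta+s(\delta))a_n\Big\}\le8\delta.$$

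The function $s$ is bounded by (7.1). Under uniform integrability, $s(\delta)\to0$ because the paths are uniformly continuous. The Ledoux–Talagrand theorem now gives (a).

(b) For each $j\geq1$ there are arbitrarily small $r_j$ for which $T$ contains $N_j=\lceil r_j^{-4^j}\rceil$ points $t_{jk}$ at mutual distances greater than $2r_j$. We take $r_j\le1/4$, small enough for the estimates below. Put $m_j=\exp(r_j^{-2})$, $n_j=\lceil m_j^3\rceil$ and

$$Y^j(t)=\sum_{k\le N_j}\sigma_{jk}\,(r_j-\rho(t,t_{jk}))^+,$$

with independent signs $\sigma_{jk}$. This function is 1-Lipschitz and has norm $r_j$. Let $J$ and $\zeta$ be independent of each other and of the signs, with $P\{J=j\}=2^{-j}$ and $P\{\zeta>u\}=u^{-2}$ for $u\ge1$. Define
$$M=\zeta\wedge m_J,\qquad X=MY^J.$$
Then $u^2P\{M>u\}\le P\{m_J>u\}\to0$, and
$$E\|X\|^2=\sum_j2^{-j}r_j^2(1+2\ln m_j)\le3.$$

Fix $j$ and let $n=n_j$. Put $\Sigma=\sum_{i\le n}r_j^2M_i^2I_{[J_i=j]}$. We have $E\Sigma\ge2^{1-j}n$ and $\operatorname{Var}\Sigma\le m_j^2E\Sigma$. So, for small $r_j$, the event $\{\Sigma\ge2^{-j}n\}$ has probability at least $1/2$.

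Condition on all $(J_i,M_i)$, within this event. The sums $\sum_{i:J_i=j}X_i(t_{jk})$, $k\le N_j$, are independent Rademacher sums of variance $\Sigma$. By the Berry–Esseen theorem, their standardized distribution functions differ from the normal one by at most
$$Cm_j/\sqrt\Sigma\le C2^{j/2}m_j^{-1/2}.$$
This is at most $1/N_j$ for small $r_j$, since $N_j$ is only polynomial in $1/r_j$. Also, for small $r_j$, a standard normal variable exceeds $\sqrt{\ln N_j}$ with probability at least $2/N_j$. So the largest of these sums exceeds $\sqrt{\Sigma\ln N_j}$ with probability at least $1/2$. The terms with $J_i\ne j$ are conditionally symmetric and independent of these sums. Their sum at a maximizing point is therefore nonnegative with probability at least $1/2$.

Since $L_2n\le3\ln(1/r_j)$, we have $\Sigma\ln N_j\ge2^ja_n^2/3$. Therefore
$$P\Big\{\Big\|\sum_{i\le n_j}X_i\Big\|\ge\tfrac12\,2^{j/2}a_{n_j}\Big\}\ge\tfrac18\qquad\text{for all }j.$$
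The zero-one law completes the proof. $\square$

7.2. EXAMPLE. Let $T=\{0\}\cup\{e_k/\ln(k+1):k\ge1\}$, where $(e_k)$ is the usual basis of $l^2$. The canonical Gaussian process is sample continuous on $T$, but $N(\varepsilon)$ grows exponentially in $1/\varepsilon$. By part (b), hypothesis (ii) cannot be deleted from Theorem 6.2 of AGZ. In particular, their introductory remark in §6, that a weak moment of the Lipschitz constant suffices, must be read with that hypothesis in force.

**8. An additional example: the measure must depend on the sample size.** It is natural to ask whether the infimum over $\mu$ in Definition 2.1 can be moved outside the limits. It cannot.

8.1. THEOREM. *For each $p\in(1,2)$ there are a norming $B$ of index $p$ and a countable compact ultrametric space $T$ such that $\Gamma_B(T)=0$, but*
$$\limsup_nI_{\varphi_n}(\mu,\delta)=\infty\qquad\text{for every }\mu\text{ and every }\delta>0.$$

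PROOF. We take $B(u)=u^{1/p}e^{g(\ln u)}$, where $g=\sum_{R\ge2}g_R$ is defined on $\mathbf R$. Each $g_R\ge0$ will vanish outside an interval $(M_{R-1},M_R)$, with $M_1=0$. Together with $g_R$ we construct a finite tree.

*Construction.* At stage $R$, choose $W$ so large that $(\ln R)/W$ is at most $1/(4R)$ and at most the reciprocal of every number $y_v$ defined at earlier stages. Choose $z>4W+M_{R-1}+R+p'$.

Build a rooted tree of depth $R$, level by level. Number its internal nodes $i(v)=1,2,\dots$ in order of creation, and put
$$y_v=2^{i(v)}z,\qquad x_v=e^{y_v},\qquad\varepsilon_v=R^{-3/2}x_v^{-1/p'}.$$
Give $v$ exactly $\lceil e^{x_v}\rceil$ children. At each step down a branch, $x_v$ is at least squared and $\varepsilon_v$ is at least halved. Let $T_R$ be the set of leaves. The distance between two leaves is $\varepsilon_v$, where $v$ is their last common ancestor. Let $d_R\le R^{-3/2}$ be the diameter of $T_R$.

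Write $\bar y=\max_vy_v$. For each leaf $w$ choose an integer $n_w$ so that the numbers $m_w=\ln n_w$ exceed $M_{R-1}+10\bar y$ and differ from one another by more than $10\bar y$. For each leaf $w$ and each of its $R$ ancestors $v$, place a triangular bump of height $\ln R$ and half-width $W$ at $m_w-y_v$. These bumps have disjoint supports. Let $g_R$ be their sum, and put $M_R=\max_wm_w$.

The slopes of $g$ are less than $1/4$ in absolute value and tend to zero, so $B$ is a norming of index $p$. By construction,

$$g(m_w)=0,\qquad g(m_w-y_v)=\ln R\quad\text{for each ancestor }v\text{ of }w\in T_R. \tag{8.1}$$

Finally let $T=\{0\}\cup\bigcup_RT_R$. Points of $T_R$ are at distance $d_R$ from $0$, and at distance $d_R\vee d_{R'}$ from points of $T_{R'}$, $R'\ne R$.

*A fixed measure fails.* Given $\mu$, descend the $R$th tree by always choosing a child of least mass, and let $w$ be the leaf reached. For an ancestor $v$ of $w$ and $\varepsilon_v/2\le r<\varepsilon_v$, we have $\mu(B_\rho(w,r))\le e^{-x_v}$. By (2.3) and (8.1), $\varphi_{n_w}(x_v)\ge Rx_v^{1/p'}/2$. These $R$ ranges of radii are disjoint. Hence $I_{\varphi_{n_w}}(\mu,\delta)\ge\sqrt R/4$ as soon as $d_R\le\delta$.

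*Measures depending on $n$ succeed.* Fix $n=e^m$ and $R$. Since $g=0$ on $(-\infty,0]$ and $\varphi_n$ is constant beyond $n$, (2.3) gives
$$\varphi_n(x)\le Cx^{1/p'}\exp[g(m-\ln x)-g(m)],\qquad x\ge1.$$
For $x=x_v$ in the $R$th tree, the stages after $R$ contribute at most 1 to the exponent, by the choice of their slopes. Call $v$ *active* if $\sum_{R'\le R}g_{R'}(m-y_v)>0$. Then

$$\varepsilon_v\varphi_n(x_v)\le\begin{cases}CR^{-1/2}&\text{if }v\text{ is active},\\ CR^{-3/2}&\text{otherwise}.\end{cases} \tag{8.2}$$

We claim that there is a leaf $w=w(R,n)$ such that all active nodes, with at most one exception, are ancestors of $w$. At most one node has $m-y_v\in(0,M_{R-1})$, so it suffices to consider the nodes with $g_R(m-y_v)>0$. If there is at most one of these, the claim is clear. Otherwise let $v\ne v'$ be two of them. By the spacing of the $m_w$, both relevant bumps belong to the same leaf $w$, which is determined by $m$. Let their centers be $m_w-y_a$ and $m_w-y_{a'}$. Then $|y_v+y_{a'}-y_{v'}-y_a|<2W<z$, so
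$$2^{i(v)}+2^{i(a')}=2^{i(v')}+2^{i(a)}.$$
As $v\ne v'$, this forces $v=a$ and $v'=a'$, and the claim follows.

Let $\nu_R$ be the probability measure on $T_R$ that divides mass equally among children. Set
$$\mu_n=\tfrac12\delta_0+\sum_{R\ge2}2^{-R-1}\big(\delta_{w(R,n)}+\nu_R\big).$$
We estimate the integral defining $I_{\varphi_n}(\mu_n,\delta)$ at a point $t\in T_R$. Radii $r\ge d_R$ contribute at most $\delta$, since the ball contains $0$. Radii with $\rho(t,w)\le r<d_R$ contribute at most $(R+1)d_R\le2R^{-1/2}$, since the ball contains $w$.

For $r<\rho(t,w)$, let $v$ be the deepest ancestor of $t$ with $\varepsilon_v>r$. The ball consists of the leaves descending from one child of $v$. Its mass is at least $e^{-Cx_v}$, because $x_v\ge R$ and these numbers are at least squared at each step. At most one such $v$ is an ancestor of $w$, so at most two are active. By (8.2), these radii contribute at most $CR^{-1/2}$.

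The integral is therefore at most $\delta+CR^{-1/2}$. It is also at most $C_R\delta$, with $C_R$ independent of $n$, because $\mu_n\ge2^{-R-1}\nu_R$. At $t=0$ it is at most $\delta$. Using the first bound for large $R$ and the second for the remaining $R$, we conclude that $\sup_n\gamma_n(\delta)\to0$ as $\delta\to0$. $\square$

## REFERENCES

1. N. T. Andersen, E. Giné, M. Ossiander and J. Zinn (1988), *The central limit theorem and the law of iterated logarithm for empirical processes under local conditions*, Probab. Theory Related Fields **77**, 271–305.
2. N. T. Andersen, E. Giné and J. Zinn (1988), *The central limit theorem for empirical processes under local conditions: the case of Radon infinitely divisible limits without Gaussian component*, Trans. Amer. Math. Soc. **308**, 603–635.
3. M. A. Arcones (1999), *Weak convergence for the row sums of a triangular array of empirical processes indexed by a manageable triangular array of functions*, Electron. J. Probab. **4**, no. 7, 1–17.
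4. W. Bednorz and R. Martynek (2022), *The suprema of infinitely divisible processes*, Ann. Probab. **50**, 397–417.
5. N. H. Bingham, C. M. Goldie and J. L. Teugels (1987), *Regular variation*, Cambridge Univ. Press.
6. M. Ledoux and M. Talagrand (1988), *Characterization of the law of the iterated logarithm in Banach spaces*, Ann. Probab. **16**, 1242–1264.
7. M. Ledoux and M. Talagrand (1991), *Probability in Banach spaces*, Springer, Berlin.
8. M. B. Marcus (1987), *ξ-radial processes and random Fourier series*, Mem. Amer. Math. Soc. **68**, no. 368.
9. M. B. Marcus and G. Pisier (1984), *Some results on the continuity of stable processes and the domain of attraction of continuous stable processes*, Ann. Inst. H. Poincaré Probab. Statist. **20**, 177–199.
10. E. J. McShane (1934), *Extension of range of functions*, Bull. Amer. Math. Soc. **40**, 837–842.
11. M. Mendel and A. Naor (2013), *Ultrametric skeletons*, Proc. Natl. Acad. Sci. USA **110**, 19256–19262.
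12. M. Ossiander (1987), *A central limit theorem under metric entropy with $L_2$ bracketing*, Ann. Probab. **15**, 897–919.
13. M. Talagrand (1987), *Regularity of Gaussian processes*, Acta Math. **159**, 99–149.
14. M. Talagrand (1988), *Necessary conditions for sample boundedness of $p$-stable processes*, Ann. Probab. **16**, 1584–1595.
15. M. Talagrand (1992), *A simple proof of the majorizing measure theorem*, Geom. Funct. Anal. **2**, 118–125.
16. A. W. van der Vaart and J. A. Wellner (1996), *Weak convergence and empirical processes*, Springer, New York.
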